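\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\Tfree}{T^*_{\mathrm{free}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator*{\kmin}{kmin}

\title{Winner-Take-All with Correlated, History-Dependent Spike Trains:\\
Decision Time and Talagrand's $\gamma_1$ Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

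\begin{document}
\maketitle

\begin{abstract}
A $k$--Winner-Take-All (WTA) circuit must pick the $k$ most active of $n$ random spike trains. Su, Chang and Lynch determined the time this takes for independent Bernoulli inputs, and left correlated inputs open. We let the inputs depend on each other and on their past. We assume that, given the past, each winner's spike probability exceeds each loser's by at least $\Delta$, and that inputs $i$ and $j$ disagree with probability at most $\rho(i,j)$. Here $\rho$ is a known metric with diameter $D\le1$ and least distance $\rmin\ge12\Delta$.

For every such metric, we prove that the minimax decision time at error $\delta\le\min\{1/8,\,1/\lceil\log_2(k+1)\rceil\}$ is, up to absolute constants,
\[
\frac{\gamma_1(\rho)+D\log(1/\delta)}{\Delta^2},
\]
where $\gamma_1$ is Talagrand's chaining functional. A hierarchy of local competitions attains this time. If the time slots are independent, $\delta\le\min\{1/8,1/k\}$ and $\Delta\le\rmin/\sqrt{\log n}$, the same formula holds with a packing functional in place of $\gamma_1$. For an explicit family of metrics, with $k=1$, $\delta=1/8$ and $\Delta$ small, history dependence raises the optimal time from order $\Delta^{-2}$ to order $\Delta^{-2}\log\log n$. On that family a race to a common threshold needs time $\Omega(\Delta^{-2}(\log\log n)^2)$ even without history dependence.
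\end{abstract}

\section{Introduction}

The brain makes decisions from spike trains whose noise has structure. Nearby cortical neurons fluctuate together \cite{ZSN94,CK11}. A neuron's chance of spiking also depends on what it and its neighbors have just done, through refractoriness, adaptation and recurrent coupling \cite{TEF05,PSP08}. Shared noise can help a comparison, since it cancels in a difference. Dependence on the past can hinder one, since a chance fluctuation may turn into a lasting change of rate.

Winner-Take-All (WTA), the selection of the few most active neurons in a pool, is a basic task in which to measure these effects. Su, Chang and Lynch \cite{SCL19} posed it as a minimax problem for $n$ independent Bernoulli spike trains. At a fixed error probability, they showed that the decision time has order $T_{\mathcal R}\log(k(n-k))$, where $T_{\mathcal R}$ is of the order of the inverse squared rate gap. They also showed that a race of accumulators to a common threshold attains this time. They singled out independence as an assumption that recordings contradict, and left its removal as an open direction.

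In this paper we remove independence both across neurons and across time. We keep a gap $\Delta$ between the conditional rates of winners and losers. Correlation is described by a known metric $\rho$ that bounds the conditional probability that two inputs disagree in a slot. We assume that its diameter $D$ is at most $1$, that its least distance $\rmin$ is at least $12\Delta$, and that the target error $\delta$ is at most $1/8$. The joint law is otherwise arbitrary.

We first prove that every circuit needs time
\begin{equation}\label{eq:intro}
\Omega\left(\frac{\gamma_1(\rho)+D\log(1/\delta)}{\Delta^2}\right),
\end{equation}
where $\gamma_1$ is the functional that Talagrand uses to control suprema of random processes \cite{Tal05}. When $\rho$ is constant, $\gamma_1(\rho)$ has order $D\log n$. When $\rho$ is proportional to distance on a ring, it has order $D$. The hard inputs keep the winner hidden by turning lucky losers into decoys, one scale of the metric after another. The delays caused at the different scales then add up.

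We next give a circuit that matches \eqref{eq:intro} for every such metric whenever $\delta\le1/\lceil\log_2(k+1)\rceil$. For $k=1$ this is no further restriction. Strongly correlated inputs compete first, and the survivors meet less correlated rivals on fresh spikes.

Finally, we isolate the effect of history. Suppose the slots are independent, though their laws may drift. For $\delta\le1/k$ and $\Delta\le\rmin/\sqrt{\log n}$, we show that only the worst single scale matters: $\gamma_1$ is replaced by a packing functional. The optimal circuit now reuses one set of spike counts at all scales, and lets a neuron inhibit others only if its own activation is high. An example shows that the two optimal times differ by an unbounded factor, and that the race attains neither.

\section{Computational Model: Spiking Neuron Networks}

We use the networks of \cite{SCL19}. There are $n$ input neurons, $n$ output neurons and any number of hidden neurons, joined by weighted directed synapses. No synapse enters an input neuron. Time is divided into slots $t=1,2,\dots$. A neuron's \emph{charge} in a slot is the weighted sum of the spikes it receives. Whether a non-input neuron spikes is an arbitrary, possibly random, function of its last $m$ charges and spiking states.

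An answer based on $T$ slots is thus a randomized function of the input spikes in those slots. Our lower bounds hold for all such functions.

Conversely, the model realizes every deterministic function of $T$ slots with one slot of delay. Give each output neuron weight $2^i$ from input $i$, weight $1$ from a hidden neuron that always spikes, and memory $m=T+1$. Its charges then encode the input and the elapsed time. We therefore describe circuits by the operations they perform, and we measure only their decision time.

\section{Minimax Decision Accuracy}

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\subsection{Random Input Spike Trains}

Let $S_t(i)\in\{0,1\}$ indicate a spike of input $i\in[n]$ in slot $t$, and let $\calF_t=\sigma(S_1,\dots,S_t)$. Fix a metric $\rho$ on $[n]$ with diameter $D$ and least nonzero distance $\rmin$. Throughout the paper,
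\begin{equation}\label{eq:standing}
1\le k\le n-1,\qquad 0<12\Delta\le\rmin\le D\le1,\qquad 0<\delta\le1/8 .
\end{equation}

\begin{definition}
An input is \emph{admissible} with winners $W\subseteq[n]$, $|W|=k$, if almost surely, for every $t$,
\begin{align}
\EE[S_t(i)-S_t(j)\mid\calF_{t-1}]&\ge\Delta &&\text{for } i\in W,\ j\notin W,\label{eq:gap}\\
\PP\{S_t(i)\ne S_t(j)\mid\calF_{t-1}\}&\le\rho(i,j) &&\text{for all } i,j.\label{eq:sync}
\end{align}
It is \emph{history-free} if, in addition, $S_1,S_2,\dots$ are independent. They need not have the same law.
\end{definition}

Disagreement probabilities obey the triangle inequality, which is why we bound them by a metric. Two inputs of rate $p$ and correlation coefficient $r$ disagree with probability $2p(1-p)(1-r)$, so a small distance means strong correlation. A winner and a loser disagree with probability at least $\Delta$, which explains the form of the condition on $\rmin$. If all distances equal $1$, then \eqref{eq:sync} imposes nothing.

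\subsection{Minimax Performance Metric}

The designer knows $n,k,\rho,\Delta,\delta$, and nature chooses the input. Let $T^*$ be the least $T$ for which some rule $\widehat W=\widehat W(S_1,\dots,S_T)$ satisfies
\[
\PP\{\widehat W\ne W\}\le\delta\quad\text{for every admissible input.}
\]
Define $\Tfree$ in the same way for history-free inputs. Clearly $\Tfree\le T^*$.

\section{Information-Theoretic Lower Bounds on Decision Time}

Two quantities will measure the difficulty of the task.

\begin{definition}[Task complexities]\label{def:complexity}
Consider sequences $\calA_0,\calA_1,\dots$ of partitions of $[n]$, each refining the previous one, with $|\calA_0|=1$ and $|\calA_\ell|\le2^{2^\ell}$. Let $\calA_\ell(i)$ be the cell containing $i$. Talagrand's functional is
\[
\gamma_1(\rho):=\min_{(\calA_\ell)}\ \max_{i\in[n]}\ \sum_{\ell\ge0}2^\ell\diam\calA_\ell(i).
\]
With $\sep(K)$ the least distance between two points of $K$, the \emph{packing functional} is
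\[
\kappa(\rho):=\max_{K\subseteq[n],\ |K|\ge2}\ \sep(K)\log|K| .
\]
\end{definition}

The first quantity sums over scales, and the second takes the worst scale. The second is the square of the quantity in Sudakov's minoration for the metric $\sqrt\rho$.

\begin{theorem}\label{thm:lower}
Under \eqref{eq:standing},
\[
T^*\ge c\,\frac{\gamma_1(\rho)+D\log(1/\delta)}{\Delta^2}
\qquad\text{and}\qquad
\Tfree\ge c\,\frac{\kappa(\rho)+D\log(1/\delta)}{\Delta^2}.
\]
The second bound already holds for inputs with i.i.d.\ slots.
\end{theorem}

Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}.

\begin{remark}[Why the scales add]
Suppose the inputs form several large, tight clusters. At first the winner hides in the noise inside its cluster, and that cluster looks like all the others. Before this cover runs out, nature picks a decoy in every other cluster, favoring an input in proportion to its likelihood of being the winner so far. It then raises each decoy above its cluster mates. A decoy now has nearly the same past as the winner. The circuit has learned almost nothing about which cluster is right, and the competition between clusters starts from the beginning. Nature has to react to past noise in order to choose decoys in this way.
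\end{remark}

\section{Order-Optimal WTA Circuits}

\subsection{Circuit Design}

\subsubsection{Admissible inputs: a hierarchy with fresh evidence}

Put $q:=\lceil\log_2(k+1)\rceil$, and let $\ell_0$ be the least integer with $2^{\ell_0}\ge\log(q/\delta)$. Take an optimal sequence in Definition \ref{def:complexity}. Drop its levels below $\ell_0$, replace $\calA_{\ell_0}$ by $\{[n]\}$, and stop at a later level that consists of singletons. The cells form a tree. A cell $A$ at level $\ell$ is allotted
\[
t_A:=\left\lceil 96\cdot2^\ell\diam(A)/\Delta^2\right\rceil
\]
slots. It passes to its parent an ordered list of at most $k$ inputs, intended to begin with all the winners in $A$.

\begin{algorithm}[ht]
\caption{$k$--WTA for admissible inputs}\label{alg:one}
Each leaf $\{i\}$ has the list $(i)$ at time $0$\;
\ForEach{non-leaf cell $A$, in parallel, once all its children have lists}{
count the spikes $Y_i$ of each listed input $i$ during the next $t_A$ slots\;
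call $\textsc{Score}(\lambda,-\infty,+\infty)$ for the list $\lambda$ of each child\;
sort the listed inputs by decreasing score, ties by index, and keep at most the first $k$\;
}
Output the inputs in the list of the root\;
\BlankLine
\textbf{Procedure} $\textsc{Score}(\lambda,\mathrm{lo},\mathrm{hi})$, which does nothing if $\lambda$ is empty:\\
let $i$ be entry number $\lceil|\lambda|/2\rceil$, and give it the score $\sigma_i:=\min\{\mathrm{hi},\max\{\mathrm{lo},Y_i\}\}$\;
call $\textsc{Score}(\text{entries before }i,\sigma_i,\mathrm{hi})$ and $\textsc{Score}(\text{entries after }i,\mathrm{lo},\sigma_i)$\;
\end{algorithm}

For $k=1$, Algorithm \ref{alg:one} is a knockout tournament of accumulators. For larger $k$, the clipping in \textsc{Score} ensures that only $q$ counts in each list need to be reliable.

\subsubsection{History-free inputs: one count and thresholded inhibition}

Set
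\[
\Phi:=\kappa(\rho)+D\log(k/\delta),\qquad a_\ell:=4^\ell\sqrt{\log(k/\delta)},\qquad d_\ell:=4\Phi/a_\ell^2,\qquad z_\ell:=432\,a_\ell .
\]
Let $L$ be the least integer with $d_L<\rmin$. Since $d_0\ge4D$, we have $L\ge1$.

For $1\le\ell\le L$, choose a maximal set of points that are pairwise more than $d_\ell/2$ apart. By the definition of $\kappa$, it has at most $e^{a_\ell^2/2}$ points. Partition $[n]$ by nearest chosen point, breaking ties arbitrarily. Let $\calB_\ell$ be the common refinement of the first $\ell$ of these partitions, and let $\calB_0:=\{[n]\}$. Then
\begin{equation}\label{eq:cells}
|\calB_\ell|\le e^{a_\ell^2},\qquad \diam\calB_\ell(i)\le d_\ell,
\end{equation}
and $\calB_L$ consists of singletons. Below, $\kmin$ is the $k$-th smallest of a collection of numbers, or $+\infty$ if there are fewer than $k$.

\begin{algorithm}[ht]
\caption{$k$--WTA for history-free inputs}\label{alg:two}
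Count the spikes $Y_i$ of each input over $T$ slots, and put $g_{ij}:=(Y_i-Y_j)/\sqrt{T\rho(i,j)}$ for $i\ne j$\;
Set the activation $\phi_L(i):=z_L$ for every $i$\;
\For{$\ell=L-1,\dots,0$ and every $i$}{
$\displaystyle\phi_\ell(i):=\min\Big\{\phi_{\ell+1}(i)-2z_\ell,\ \kmin_{j\in\calB_\ell(i)\setminus\{i\}}\max\{g_{ij},\,2z_\ell-\phi_{\ell+1}(j)\}\Big\}$\;
}
Output $\{i:\phi_0(i)>0\}$\;
\end{algorithm}

In Algorithm \ref{alg:two}, a rival $j$ can help to silence $i$ only if its own activation is at least $2z_\ell$. We will show that, with high probability, every such rival lies in a short list determined by the law of the input. That list is not selected by the noise, so the same counts can be used again at the next level.

\subsection{Circuit Performance}

\begin{theorem}\label{thm:one}
Under \eqref{eq:standing}, on every admissible input, Algorithm \ref{alg:one} outputs $W$ with probability at least $1-\delta$. It uses at most
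$C\big(\gamma_1(\rho)+D\log(q/\delta)\big)/\Delta^2$ slots.
\end{theorem}

\begin{theorem}\label{thm:two}
Under \eqref{eq:standing}, on every history-free input, Algorithm \ref{alg:two} outputs $W$ with probability at least $1-\delta$, provided that
\[
T\ge\max\left\{3\cdot10^6\;\frac{\kappa(\rho)+D\log(k/\delta)}{\Delta^2},\ \frac{\log^2n}{\rmin}\right\}.
\]
\end{theorem}

The proofs are in Appendices \ref{app:one} and \ref{app:two}. Together with Theorem \ref{thm:lower} and the inequality $\kappa(\rho)\ge\rmin\log n$, they give our main result.

\begin{corollary}[Order-optimality]\label{cor:main}
Assume \eqref{eq:standing}.
\begin{itemize}
\item[(1)] If $\delta\le1/\lceil\log_2(k+1)\rceil$, then
\[
T^*\asymp\frac{\gamma_1(\rho)+D\log(1/\delta)}{\Delta^2}.
\]
\item[(2)] If $\delta\le1/k$ and $\Delta\le\rmin/\sqrt{\log n}$, then
\[
\Tfree\asymp\frac{\kappa(\rho)+D\log(1/\delta)}{\Delta^2}.
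\]
\end{itemize}
\end{corollary}

The \emph{race with threshold $b$} selects the first input to produce $b$ spikes, with any tie-breaking rule. This is how the circuit of \cite{SCL19} decides when $k=1$ and its memory covers the trial.

\begin{proposition}[Three different time scales]\label{prop:example}
Index the inputs by sequences $(i_1,\dots,i_L)$ with $1\le i_\ell\le2^{2^\ell}$, so that $L\asymp\log\log n$. Let $\rho(i,j)=2^{-\ell}$ if $i$ and $j$ first differ in place $\ell$. Take $k=1$ and $\delta=1/8$. If $L$ is large enough and $\Delta$ is small enough in terms of $L$, then
\[
\Tfree\asymp1/\Delta^2,\qquad T^*\asymp L/\Delta^2,
\]
and every race with error at most $\delta$ on all admissible i.i.d.\ inputs takes at least $cL^2/\Delta^2$ slots.
\end{proposition}

Proposition \ref{prop:example} is proved in Appendix \ref{app:example}.

\section{Discussion}

In the ranges of Corollary \ref{cor:main}, the geometry of the correlations determines the decision time up to absolute constants. The scales of that geometry can be resolved simultaneously when the slots are independent. In the worst case over history-dependent inputs, their costs must be paid one after another.

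\subsection{Comparison to previous work}

The closest work is \cite{SCL19}, from which we take the task, the networks and the minimax criterion. The WTA networks of \cite{LMP17} address a different question, namely symmetry breaking among fixed inputs.

Selection with a gap goes back to Bechhofer \cite{Bec54}, and its correlated version is studied in simulation under the name of common random numbers \cite{NM95}. Saad, Blanchard and Verzelen \cite{SBV23} bound the number of queries for best-arm identification through the variances of differences. Their upper bounds carry a logarithm of the number of arms, and their lower bounds concern particular correlation structures. Recent work on dependent binomials also combines pairwise variances with a union bound \cite{Dep26}. For linear bandits, Katz-Samuels, Jain, Karnin and Jamieson \cite{KJKJ20} replace the union bound by a Gaussian width, and prove a lower bound of that form for the non-interactive maximum likelihood rule.

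These works use noise that is independent over time. Gap conditions like \eqref{eq:gap} appear in regret analysis \cite{WL18}. We know of no earlier characterization of identification time, over all rules and for a general correlation metric, under such a condition.

Several of our tools are borrowed. The greedy partition in Lemma \ref{lem:greedy} follows Talagrand's proofs of the majorizing measure theorem \cite{Tal87,Tal05}. The choice of decoys is a form of quiet planting \cite{KZ09}, applied here recursively in time. Tournaments with fresh samples are classical \cite{FRPU94}. Algorithm \ref{alg:two} adapts the idea of trusting an answer only when it is far from unstable, which comes from differential privacy \cite{DL09}. Lemma \ref{lem:coupling} uses Marton's coupling method \cite{Mar96}.

\subsection{Potential implications for physiological experiments}

If all distances are within a constant factor of each other, both complexities have order $D\log n$. Weak correlations among neurons of similar rate therefore leave the logarithmic law intact. Departures from it require groups of inputs that are much more synchronous than the pool as a whole. For such pools, Algorithm \ref{alg:one} suggests looking for early competition within groups and later competition between them.

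Kriener, Chaudhuri and Fiete \cite{KCF20} found that rate networks tolerate noise better when weakly active neurons do not contribute to inhibition. A similar rule is what lets Algorithm \ref{alg:two} reuse its evidence. We do not analyze their dynamics.

\subsection{Limitations and extensions}

The circuits know $\rho$ and $\Delta$, and their components are noiseless. We have not optimized their size or the constants. The lower bounds range over all laws that satisfy \eqref{eq:gap} and \eqref{eq:sync}, so one particular law may be easier.

For $\delta>1/q$, our bounds on $T^*$ differ by an additive term of order $D\log q/\Delta^2$, which is doubly logarithmic in $k$. We do not know whether this term is needed. The same question is open for the terms $D\log k/\Delta^2$ and $\log^2n/\rmin$ in Theorem \ref{thm:two}.

\appendix
\begin{center}\Large\bf Appendices\end{center}

\section{Preliminaries}

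We use the following standard facts about laws $P,Q$ on a finite set \cite[Chapter 2]{Tsy09}:
\[
\sum_x\big(\sqrt{Q(x)}-\sqrt{P(x)}\big)^2\le \mathrm{KL}(Q\|P)\le\chi^2(Q\|P),
\qquad
P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(Q\|P)}\ \text{ for all }E.
\]
The last one is the Bretagnolle--Huber inequality.

\begin{lemma}\label{lem:pair}
For an admissible input, let $i\in W$, $j\notin W$ and $d\ge\rho(i,j)$. Then for $t_0\ge0$ and $t\ge1$,
\[
\PP\Big\{\sum_{s=t_0+1}^{t_0+t}\big(S_s(i)-S_s(j)\big)\le t\Delta/2\ \Big|\ \calF_{t_0}\Big\}\le e^{-t\Delta^2/(16d)}.
\]
\end{lemma}

\begin{proof}
Let $X=S_s(i)-S_s(j)\in\{-1,0,1\}$ and $0<\lambda\le1$. Conditionally on $\calF_{s-1}$,
\[
\EE e^{-\lambda X}=1+\PP\{X\ne0\}(\cosh\lambda-1)-\EE X\sinh\lambda\le e^{d\lambda^2-\Delta\lambda}.
\]
Iterate over $s$ and apply Markov's inequality with $\lambda=\Delta/(4d)$.
\end{proof}

\begin{lemma}\label{lem:guess}
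Let $P_1,\dots,P_N$ have positive densities $\Lambda_1,\dots,\Lambda_N$ with respect to $P_0$. Suppose that the densities are independent under $P_0$ and that $\EE_0\Lambda_h^2\le\eta^2N$ for all $h$. Draw $H$ uniformly from $[N]$, and draw data from $P_H$.
\begin{itemize}
\item[(i)] Every guess based on the data equals $H$ with probability at most $\eta$.
\item[(ii)] Suppose that instead the data are drawn from $P_0$, and then $H=h$ with probability proportional to $\Lambda_h$. The joint law changes by at most $\eta/2$ in total variation.
\end{itemize}
\end{lemma}

\begin{proof}
Two applications of Cauchy--Schwarz give (i):
\[
\frac1N\sum_h\EE_0\big[\Lambda_h\mathbf 1\{\widehat H=h\}\big]\le\frac{\eta}{\sqrt N}\sum_h\sqrt{P_0\{\widehat H=h\}}\le\eta .
\]
For (ii), put $\bar\Lambda=N^{-1}\sum_h\Lambda_h$. The two joint densities are $\Lambda_h/N$ and $\Lambda_h/(N\bar\Lambda)$. Their total variation distance is $\frac12\EE_0|\bar\Lambda-1|$, and $\bar\Lambda$ has mean $1$ and variance at most $\eta^2$.
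\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Exchanging spikes and silences preserves admissibility and swaps winners with losers. We may therefore assume $k\le n/2$.

Each construction below uses a nonempty set $K$ of contestants with $|K|\le n-k+1$, and a fixed set $F\subseteq[n]\setminus K$ of $k-1$ sure winners. The remaining winner lies in $K$. We write $B(x,r)$ for the closed ball in $[n]$.

\subsection{Generating one slot}

A \emph{patch} is a triple $(x,s,z)$ with center $x\in K$, radius $0<s\le1/4$ and \emph{representative} $z\in K\cap B(x,s)$. Its \emph{zone} is $B(x,2s)$. A patch carries a random symbol in $\{1,0,*\}$ with one of two laws:
\[
\text{neutral: }\Big(\frac s8,\ \frac s8,\ 1-\frac s4\Big),\qquad
\text{tilted: }\Big(\frac s8+3\Delta,\ \frac s8,\ 1-\frac s4-3\Delta\Big).
\]
Both laws give $*$ probability at least $1/2$. In either order, their $\chi^2$ divergence is thus at most
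\begin{equation}\label{eq:chi}
9\Delta^2(8/s+2)\le81\Delta^2/s .
\end{equation}

A \emph{frame} is a nonempty collection of patches with disjoint zones, together with their symbols. It emits a spike vector as follows, using fresh randomness.
\begin{itemize}
\item With probability $2\Delta$, exactly the inputs in $F$ spike.
\item With probability $\Delta$, exactly the inputs in $F$ and the representatives spike.
\item Otherwise, all inputs copy one fair bit. Then each patch $(x,s,z)$ with symbol $\xi\ne*$ draws $R$ uniformly from $[s,2s]$ and overwrites the inputs in $B(x,R)$ with $\xi$.
\end{itemize}
This rule does not refer to which patch is tilted.

\begin{lemma}\label{lem:frame}
Suppose the symbols are independent, the patch with representative $w$ is tilted, and all other patches are neutral. Then the emitted vector satisfies \eqref{eq:gap} and \eqref{eq:sync} with $W=F\cup\{w\}$.
\end{lemma}

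\begin{proof}
In the third case, input $i$ spikes with probability $\frac12+e_i$, where $0\le e_i\le\frac32\Delta$. Here $e_w=\frac32\Delta$, and $e_i=0$ outside the tilted zone. Put $\beta=\frac32\Delta(1-3\Delta)$, so that $\Delta\le\beta\le\frac32\Delta$.

Subtract $(1-3\Delta)/2$ from all rates. What remains is at least $3\Delta$ on $F$, equals $\Delta+\beta$ at $w$, equals $\Delta$ at the other representatives, and is at most $\beta$ elsewhere. This proves \eqref{eq:gap}.

In the third case, $i$ and $j$ can disagree only if an overwritten ball contains exactly one of them. At most two zones meet $\{i,j\}$, and a ball $B(x,R)$ separates the pair with probability at most $\min\{1,\rho(i,j)/s\}$. A patch overwrites with probability $s/4$, plus $3\Delta$ if it is tilted. Including the first two cases, the probability of disagreement is at most $6\Delta+\rho(i,j)/2\le\rho(i,j)$.
\end{proof}

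\subsection{One scale}

Suppose $|K|\ge2$, and let $r=\sep(K)$. In every slot use the patches $(x,r/5,x)$ for $x\in K$, with fresh symbols, and tilt the patch of a fixed $w\in K$. The zones are disjoint, so the input is admissible and i.i.d.

Let the circuit see the symbols. By \eqref{eq:chi} and Lemma \ref{lem:guess}(i), success probability $7/8$ after $T$ slots requires
\[
(7/8)^2\le e^{405T\Delta^2/r}/|K| .
\]
Hence $T\ge cr\log|K|/\Delta^2$.

A set $K_0$ attaining $\kappa(\rho)$ has a subset of size
\[
\min\{|K_0|,n-k+1\}\ge\max\{2,|K_0|/2\}\ge\sqrt{|K_0|}.
\]
Taking this subset as $K$ gives $\Tfree\ge c\kappa(\rho)/\Delta^2$.

Next let $K$ consist of two points at distance $D$. The two laws of the symbols have divergence at most $810T\Delta^2/D$. The Bretagnolle--Huber inequality gives $4\delta\ge e^{-810T\Delta^2/D}$. Since $\delta\le1/8$,
\begin{equation}\label{eq:twopoint}
T^*\ge\Tfree\ge cD\log(1/\delta)/\Delta^2 .
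\end{equation}
This proves the second assertion of the theorem.

\subsection{Hiding the winner across scales}

Fix $K$ and $F$. Put $s_j=4^{-j}D$ for $j\ge-1$, and let $j^*\ge1$ be the least index with $s_{j^*}<\rmin$.

A \emph{$j$-family at $x\in K$} is a nonempty set $G\subseteq K\cap B(x,2s_{j+1})$ whose points are pairwise more than $s_{j+2}$ apart. The balls $B(y,2s_{j+3})$, $y\in G$, are then disjoint and contained in $B(x,s_j)$. Define
\[
\tau_j(N):=\left\lfloor\frac{s_{j+3}\,[\log N-(j+4)\log4]_+}{81\Delta^2}\right\rfloor .
\]
Set $V_j(x):=0$ for $j\ge j^*$. For $-1\le j<j^*$, set
\begin{equation}\label{eq:V}
V_j(x):=\max_G\Big(\tau_j(|G|)+\min_{y\in G}V_{j+3}(y)\Big),
\end{equation}
where $G$ ranges over the $j$-families at $x$. Let $V:=\max_{j,x}V_j(x)$. We show that a winner can be hidden for $V$ slots.

A \emph{script} is a finite sequence of frames. We consider random scripts together with a random \emph{label} $Z\in K$.
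\begin{itemize}
\item The pair is \emph{neutral} if, in each frame, conditionally on the earlier frames and the present patches, the symbols are independent and neutral.
\item The pair is \emph{planted} if $Z$ is a representative in each frame and, conditionally on $Z$, the earlier frames and the present patches, the symbols are independent, tilted at the patch of $Z$, and neutral elsewhere.
\end{itemize}
The first definition does not condition on $Z$. A neutral label may therefore be chosen after the symbols have been seen.

\begin{lemma}\label{lem:script}
Let $x\in K$ and $j\ge-1$, let $0\le t\le V_j(x)$ be an integer, and put $\varepsilon_j=2^{-j-3}$. There are a neutral pair and a planted pair, each with $t$ frames and with all zones and the label inside $B(x,s_j)$, such that:
\begin{itemize}
\item[(i)] their laws are within $\varepsilon_j$ in total variation;
\item[(ii)] if $t\ge1$, every guess based on the planted script equals its label with probability at most $\varepsilon_j$.
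\end{itemize}
\end{lemma}

\begin{proof}
We use downward induction on $j$. If $t=0$, take the empty script and $Z=x$. This covers $j\ge j^*$.

Otherwise let $\{y_1,\dots,y_N\}$ attain the maximum in \eqref{eq:V}. Put $t_2=\min\{t,\tau_j(N)\}$ and $t_1=t-t_2$. Then $t_1\le V_{j+3}(y_h)$ for every $h$, so the induction hypothesis applies to $(y_h,j+3,t_1)$.

\emph{The neutral pair.} For the first $t_1$ frames, run the neutral scripts of $y_1,\dots,y_N$ independently, side by side. Let $Z_1,\dots,Z_N$ be their labels. In the last $t_2$ frames, use the patches $(y_h,s_{j+3},Z_h)$ with fresh neutral symbols. Let $\Lambda_h$ be the likelihood ratio, tilted to neutral, of the $t_2$ symbols of patch $h$. Draw $H=h$ with probability proportional to $\Lambda_h$, and set $Z=Z_H$. This pair is neutral by construction.

\emph{The planted pair.} Draw $H$ uniformly at the start. For the first $t_1$ frames, run the planted script at $y_H$ and the neutral scripts at the other points, independently. In the last $t_2$ frames, use the patches $(y_h,s_{j+3},Z_h)$ with fresh symbols, tilted for $h=H$ only. Set $Z=Z_H$. The label $Z$ determines $H$, and the $N$ sub-pairs are independent given $H$. Conditioning on $Z$ thus conditions only the sub-pair at $y_H$ on its label, so the pair is planted.

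In both constructions, the zones of each frame are disjoint and lie in $B(x,s_j)$, by the definition of a family.

\emph{Comparison.} In the planted construction, replace the planted sub-pair at $y_H$ by the neutral one. Call the result the hybrid. By induction, this changes the law by at most $\varepsilon_{j+3}$. In the hybrid, the first $t_1$ frames and $Z_1,\dots,Z_N$ are jointly independent of $H$ and the later symbols.

Suppose $t_2\ge1$. By \eqref{eq:chi} and the definition of $\tau_j$, under neutral symbols,
\[
\EE\Lambda_h^2\le e^{81t_2\Delta^2/s_{j+3}}\le4^{-(j+4)}N .
\]
Lemma \ref{lem:guess} applies with $\eta=2^{-j-4}$. It shows that the hybrid is within $\eta/2$ of the neutral pair. It also shows that in the hybrid $H$, and hence $Z$, can be guessed with probability at most $\eta$. Since $\varepsilon_{j+3}+\eta\le\varepsilon_j$, both claims follow.

Suppose $t_2=0$. Then the hybrid has the law of the neutral pair, which gives (i). For (ii), reveal $H$ to the guesser. The other sub-scripts are independent of the planted one, and $t_1=t\ge1$. The induction hypothesis bounds the success probability by $\varepsilon_{j+3}$.
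\end{proof}

If $V\ge1$, take a planted script of length $V$ from Lemma \ref{lem:script}, and let its frames emit spike vectors. Condition on a value $Z=w$ of positive probability. By Lemma \ref{lem:frame}, \eqref{eq:gap} and \eqref{eq:sync} hold with $W=F\cup\{w\}$, given the earlier frames, the earlier spikes and the present patches. By the tower property they hold given $\calF_{t-1}$. After slot $V$, continue with the single tilted patch $(w,1/4,w)$.

We obtain an admissible input for each such $w$. Averaged over $Z$, a rule that reads at most $V$ slots succeeds with probability at most $\varepsilon_{-1}=1/4$. Therefore
\begin{equation}\label{eq:TV}
T^*\ge V,
\end{equation}
which is also true when $V=0$.

\subsection{From hiding time to $\gamma_1$}

Write $\gamma_1(K)$ for the functional of $\rho$ restricted to $K$.

\begin{lemma}\label{lem:greedy}
$\gamma_1(K)\le C(\Delta^2V+D)$.
\end{lemma}

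\begin{proof}
We build a tree of subsets of $K$ with root $K$, whose nodes at depth $j$ have diameter at most $2s_j$. To split a node at depth $j<j^*$, choose points $y_1,y_2,\dots$ in turn. The point $y_h$ maximizes $V_{j+2}$ among the points of the node not yet covered. The $h$-th child consists of the uncovered points of the node within $s_{j+1}$ of $y_h$. The nodes at depth $j^*$ are singletons.

Fix $x\in K$, and suppose it lies in child number $h_j$ of its node at depth $j$. Then $\{y_1,\dots,y_{h_j}\}$ is a $(j-1)$-family at $x$. Each of these points was chosen while $x$ was uncovered, so its value of $V_{j+2}$ is at least $V_{j+2}(x)$. By \eqref{eq:V},
\[
\tau_{j-1}(h_j)\le V_{j-1}(x)-V_{j+2}(x).
\]
The sum over $0\le j<j^*$ telescopes to at most $3V$. By the definition of $\tau$,
\[
s_j\log h_j\le16\cdot81\,\Delta^2\big(\tau_{j-1}(h_j)+1\big)+s_j(j+3)\log4 .
\]
Since $\Delta^2\le s_j$ for $j<j^*$, summing gives
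\begin{equation}\label{eq:path}
\sum_{0\le j<j^*}s_j\log h_j\le C(\Delta^2V+D).
\end{equation}

It remains to turn the tree into partitions of the sizes allowed in Definition \ref{def:complexity}. Give the root weight $1/2$, and give the $h$-th child of a node a fraction $1/(4h^2)$ of that node's weight. All weights together sum to at most $1$.

Call a node \emph{$\ell$-heavy} if its weight is at least $2^{-2^\ell}$. These nodes form a rooted subtree with at most $2^{2^\ell}$ nodes. The subtree grows with $\ell$ and is just the root for $\ell=0$. Let $\calA_\ell$ group the points of $K$ by their deepest $\ell$-heavy node. These partitions are nested and have the required sizes.

If the deepest $\ell$-heavy node of $x$ has depth $j^*$, then $\diam\calA_\ell(x)=0$. If it has depth $j<j^*$, then $\diam\calA_\ell(x)\le2s_j$. In that case the next node of $x$ is not heavy, so
\[
2^\ell<b_j:=1+\sum_{i=0}^j(2+2\log_2h_i).
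\]
The powers of two below $b_j$ sum to at most $2b_j$. Hence
\[
\sum_\ell2^\ell\diam\calA_\ell(x)\le4\sum_{0\le j<j^*}s_jb_j\le C\Big(D+\sum_{0\le i<j^*}s_i\log h_i\Big),
\]
and \eqref{eq:path} completes the proof.
\end{proof}

To finish the proof of Theorem \ref{thm:lower}, split $[n]$ into sets $K_1,K_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Both sizes are at most $n-k+1$. At each level $\ell\ge1$, use the union of the level-$(\ell-1)$ partitions from optimal sequences for $K_1$ and $K_2$. It has at most $2\cdot2^{2^{\ell-1}}\le2^{2^\ell}$ cells. With Lemma \ref{lem:greedy} and \eqref{eq:TV}, this gives
\[
\gamma_1(\rho)\le D+2\max\{\gamma_1(K_1),\gamma_1(K_2)\}\le C(\Delta^2T^*+D).
\]
By \eqref{eq:twopoint}, $D\le D\log(1/\delta)\le C\Delta^2T^*$. The first assertion of the theorem follows. \qed

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

The starting time of every cell is deterministic. The root finishes at the largest sum of $t_A$ along a path from a leaf. Rounding up at most doubles a nonzero $t_A$, so this time is at most
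\[
192\big(2^{\ell_0}D+\gamma_1(\rho)\big)/\Delta^2 .
\]
Since $2^{\ell_0}\le2\log(q/\delta)$, the time bound follows.

For any list, consider the following binary search. Examine the middle entry, as in \textsc{Score}. Continue with the later entries if it is a winner, and with the earlier entries if it is a loser. Call the examined entries \emph{critical}. A list of length at most $k\le2^q-1$ has at most $q$ of them.

A \emph{critical pair} of a cell $A$ consists of a critical winner $i$ and a critical loser $j$ from the lists of its children. These pairs are determined by $W$ and by the spikes before $A$ starts. If $A$ is at level $\ell$, Lemma \ref{lem:pair} shows that such a pair has $Y_i\le Y_j$ with conditional probability at most $e^{-6\cdot2^\ell}$.

A cell with $N$ children has at most $(qN)^2$ critical pairs. Over the cells at level $\ell$, these bounds sum to at most $(q|\calA_{\ell+1}|)^2\le q^2e^{3\cdot2^\ell}$. So every critical pair has $Y_i>Y_j$, except with probability at most
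\[
q^2\sum_{\ell\ge\ell_0}e^{-3\cdot2^\ell}\le2q^2(\delta/q)^3\le\delta .
\]

On this event, we show by induction from the leaves that the list of each cell $A$ begins with all the members of $W\cap A$. This is clear for leaves. Suppose it holds for the children of $A$. Choose a real number $\theta$ strictly below the counts of all their critical winners and strictly above the counts of all their critical losers.

Follow \textsc{Score} along the binary search in one child's list. Initially $\mathrm{lo}<\theta<\mathrm{hi}$, and each step preserves this:
\begin{itemize}
\item If the middle entry $i$ is a winner, then $\sigma_i>\theta$. The earlier entries are winners and receive scores at least $\sigma_i$. The search continues with the interval $(\mathrm{lo},\sigma_i)$.
\item If it is a loser, then $\sigma_i<\theta$. The later entries are losers and receive scores at most $\sigma_i$. The search continues with $(\sigma_i,\mathrm{hi})$.
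\end{itemize}
Thus every listed winner scores above $\theta$, and every listed loser scores below it. Sorting puts the winners first, and truncation keeps them all because there are at most $k$. The list of the root is therefore $W$. \qed

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

Let $Y\in\mathbb R^n$ be the vector of counts. We use the seminorm
\[
\|y\|:=\max_{i\ne j}\frac{|y_i-y_j|}{\sqrt{T\rho(i,j)}} .
\]

\begin{lemma}\label{lem:coupling}
Suppose the input is history-free, $a\ge1$, and $T\rmin\ge\max\{a^2,\log^2n\}$. If each of the sets $U,U'\subseteq\mathbb R^n$ contains $Y$ with probability at least $e^{-a^2}$, then $\|y-y'\|\le54a$ for some $y\in U$ and $y'\in U'$.
\end{lemma}

\begin{proof}
Let $P_t$ be the law of $S_t$. We generate sequences $X$ and $X'$ with the laws of $(S_1,\dots,S_T)$ conditioned on $Y\in U$ and on $Y\in U'$. Let $Q_t$ and $Q_t'$ be the laws of their $t$-th vectors given their own pasts. At step $t$, draw $(X_t,X_t')$ from a maximal coupling of $Q_t$ and $Q_t'$.

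Put $\alpha_t^2=\sum_x(\sqrt{Q_t(x)}-\sqrt{P_t(x)})^2$, define $\alpha_t'$ likewise, and let $\Gamma=\sum_t(\alpha_t^2+\alpha_t'^2)$. Conditioning on an event of probability at least $e^{-a^2}$ produces divergence at most $a^2$. The original law is a product, so the chain rule gives $\EE\Gamma\le2a^2$. Hence $\Gamma\le8a^2$ with probability at least $3/4$.

Fix $i\ne j$. Write $r=\rho(i,j)$ and $E=\{x:x_i\ne x_j\}$, so that $P_t(E)\le r$. By Cauchy--Schwarz,
\[
\sum_{x\in E}|Q_t(x)-P_t(x)|\le\alpha_t^2+2\alpha_t\sqrt r,
\]
and likewise for $Q_t'$.

Let $I_t$ indicate that $X_t\ne X_t'$ and at least one of the two lies in $E$. Let $\pi_t$ be its conditional mean given the past. Maximality of the coupling gives $\pi_t\le\sum_{x\in E}|Q_t(x)-Q_t'(x)|$. Therefore
\[
\sum_t\pi_t\le\Gamma+2\sqrt{2Tr\Gamma}.
\]
The product $\prod_t2^{I_t}e^{-\pi_t}$ has mean at most $1$. It thus exceeds $n^2$ with probability at most $n^{-2}$.

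There are fewer than $n^2/2$ pairs. With positive probability, then, $\Gamma\le8a^2$ and the product is at most $n^2$ for every pair. Let $y\in U$ and $y'\in U'$ be the counts of $X$ and $X'$ in such an outcome. For every pair,
\[
|(y_i-y_j)-(y_i'-y_j')|\le2\sum_tI_t\le\frac2{\log2}\big(8a^2+8a\sqrt{Tr}+2\log n\big)\le54a\sqrt{Tr}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
View each activation as a function of the count vector. Minima, maxima and order statistics preserve Lipschitz bounds, so every $\phi_\ell(i)$ is $1$-Lipschitz for $\|\cdot\|$.

For any count vector, at most $k$ members of a cell of $\calB_\ell$ have $\phi_\ell>0$. This is clear for $\ell=L$. For $\ell<L$, suppose that $k+1$ members do, and let $i$ have the smallest count among them. Each other such member $j$ has $g_{ij}\le0$ and $\phi_{\ell+1}(j)>2z_\ell$. So $k$ terms of the $\kmin$ for $i$ are nonpositive, a contradiction.

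For $1\le\ell\le L$, call $j$ \emph{$\ell$-regular} if $p_j:=\PP\{\phi_\ell(j)>0\}>1/2$. This depends only on the law of the input. The numbers $p_j$ sum to at most $k$ over a cell, so each cell of $\calB_\ell$ has at most $2k$ regular members.

\emph{Irregular inputs have small activation.} Put each irregular member of a cell in its own group. Keep merging two groups while both have $\sum p_j\le1/4$. This leaves at most $4k+1\le5k$ groups, each with $\sum p_j\le1/2$.

For a group $G$, the function $f=\max_{j\in G}\phi_\ell(j)$ is $1$-Lipschitz, and $\PP\{f\le0\}\ge1/2$. Lemma \ref{lem:coupling} may be used with $a=2a_\ell$, because
\[
4a_L^2=256\Phi/d_{L-1}\le256\Phi/\rmin\le T\rmin .
\]
Applied to $\{f\le0\}$ and $\{f>108a_\ell\}$, it shows that $\PP\{f>108a_\ell\}<e^{-4a_\ell^2}$. Now $108a_\ell=z_{\ell-1}$. By \eqref{eq:cells}, except with probability at most $5ke^{-3a_\ell^2}$,
\begin{equation}\label{eq:irregular}
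\phi_\ell(j)\le z_{\ell-1}\quad\text{for every $j$ that is not $\ell$-regular.}
\end{equation}

\emph{Regular losers have small counts.} Consider pairs consisting of a winner $i$ and an $\ell$-regular loser $j\in\calB_{\ell-1}(i)$. They form a fixed set of at most $2k^2e^{a_\ell^2}$ pairs. By Lemma \ref{lem:pair}, each has $Y_i-Y_j>T\Delta/2$, except with probability at most
\[
e^{-T\Delta^2/(16d_{\ell-1})}=e^{-T\Delta^2a_\ell^2/(1024\Phi)}\le e^{-4a_\ell^2}.
\]
So, except with probability at most $2k^2e^{-3a_\ell^2}$, all these pairs satisfy
\begin{equation}\label{eq:regular}
g_{ij}\ge\frac{T\Delta}{2\sqrt{Td_{\ell-1}}}=\frac{a_{\ell-1}}4\sqrt{\frac{T\Delta^2}{\Phi}}\ge z_{\ell-1}.
\end{equation}

The probability that \eqref{eq:irregular} or \eqref{eq:regular} fails at some level is at most
\[
7k^2\sum_{\ell\ge1}(\delta/k)^{3\cdot16^\ell}\le\delta .
\]
Suppose neither fails. We claim that $\phi_\ell(i)\ge z_\ell$ for every winner $i$ and every $\ell$. This holds at level $L$. Assume it at level $\ell\ge1$, and consider the definition of $\phi_{\ell-1}(i)$.

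The first term is at least $z_\ell-2z_{\ell-1}=2z_{\ell-1}$. In the $\kmin$, a regular loser contributes at least $z_{\ell-1}$ by \eqref{eq:regular}, and an irregular loser does so by \eqref{eq:irregular}. Only the other $k-1$ winners can contribute less. Hence $\phi_{\ell-1}(i)\ge z_{\ell-1}$, proving the claim.

All $k$ winners thus have $\phi_0>0$. At most $k$ inputs do, so the output is $W$.
\end{proof}

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

Here $D=1/2$. The points of a set with separation $2^{-\ell}$ have distinct prefixes of length $\ell$, so there are at most $2^{2^{\ell+1}}$ of them. Thus $\kappa(\rho)\le2\log2$.

Partitioning by prefixes of length $\ell-1$ at level $\ell$ gives $\gamma_1(\rho)\le L+1$. Conversely, take any sequence in Definition \ref{def:complexity} and any $0\le\ell<L$. A cell of diameter less than $2^{-\ell-1}$ contains at most a fraction $2^{-2^{\ell+1}}$ of the inputs. Such cells of $\calA_\ell$ therefore cover at most half of the inputs. Averaging over $i$ gives $\gamma_1(\rho)\ge L/4$. Corollary \ref{cor:main} now gives the orders of $T^*$ and $\Tfree$.

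For the race, fix a winner $w$ and use the following i.i.d.\ input. With probability $\Delta$, only $w$ spikes. Otherwise choose a depth $\ell\in\{0,\dots,L\}$ with probability $\pi_\ell$, where $\pi_\ell=2^{-\ell-1}$ for $\ell\ge1$. Give each prefix of length $\ell$ an independent fair bit, and let each input copy the bit of its prefix.

Losers have rate $p=(1-\Delta)/2$, and $w$ has rate $p+\Delta$. Inputs at distance $2^{-\ell}$ disagree with probability at most $\Delta+2^{-\ell-1}\le2^{-\ell}$. The input is thus admissible.

Fix $L$. As $\Delta\to0$ and $T\to\infty$, the central limit theorem for bounded triangular arrays shows that $(Y-\EE Y)/\sqrt T$ converges in law to the vector
\[
G_i=\frac12\sum_{\ell=0}^L\sqrt{\pi_\ell}\;\zeta_{(i_1,\dots,i_\ell)},
\]
where the $\zeta$'s are independent standard Gaussians. Choosing the largest $\zeta$ at each successive depth shows that $M:=\EE\max_iG_i\ge cL$. Each $G_i$ has variance $1/4$. For large $L$, Gaussian concentration gives
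\begin{equation}\label{eq:gauss}
\PP\{G_w\ge M/4\}+\PP\{\max_iG_i\le M/2\}\le e^{-M^2/8}+e^{-M^2/2}\le1/2 .
\end{equation}

Suppose that, along a sequence $\Delta\to0$, there are races with error at most $1/8$ and integer thresholds $b<M^2/(48\Delta^2)$. Passing to a subsequence, either $b$ is constant or $b\to\infty$.

If $b$ is constant, the duration of the race is bounded in probability. The laws of its outcome under two different winners then become arbitrarily close in total variation. It cannot be correct with probability $7/8$ under both.

If $b\to\infty$, let $T$ be the largest integer with $pT+M\sqrt T/2\le b$. Then $T\to\infty$ and $(b-pT)/\sqrt T\to M/2$. Also $T\le3b$, so $\Delta\sqrt T\le M/4$. By \eqref{eq:gauss}, with probability at least $1/2-o(1)$, some input has $b$ spikes by slot $T$ while $w$ does not. The race then errs, which is again a contradiction.

For all small $\Delta$, therefore, $b\ge M^2/(48\Delta^2)\ge cL^2/\Delta^2$. A race cannot end before slot $b$. \qed

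\end{document}
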